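# On the Size of Linear Programming Formulations for Preemptive Scheduling with Due Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

Lawler and Labetoulle formulated the preemptive scheduling of $n$ jobs with due dates on $m$ unrelated processors as a linear program with $O(mn^2)$ inequalities. It is proved here that, for $4\le m\le n$, a linear program that is valid for all costs of processing needs $\Omega(m^2n)$ inequalities in the worst case, whatever auxiliary variables it uses. Their formulation is therefore of optimal size, to within a constant factor, when $m\le n=O(m)$. The lower bound holds even for identical processors, and even for randomly chosen formulations that may fail on each given cost matrix with probability $1/3$. For such formulations it is shown to be tight to within a factor $O(\log^2 n)$. An exact formulation with $O(m^3n\log^2 n)$ inequalities is also obtained.

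## 1. Introduction

The question taken up in this paper is how large a linear program must be if it is to describe the preemptive schedules that meet given deadlines. We obtain a lower bound that applies to every choice of auxiliary variables, and we construct formulations that come close to it.

There are $m$ processors and $n$ jobs, all available at time zero. At each instant some processors are matched with distinct jobs, and the matching may be changed freely. Job $j$ would take time $p_{ij}>0$ on processor $i$ alone. If $t_{ij}$ is the total time that processor $i$ gives to job $j$, the condition that all jobs be completed is

$$\sum_{i} t_{ij}/p_{ij}=1,\qquad j=1,\dots,n. \tag{1.1}$$

The processors are *identical* if $p_{ij}$ does not depend on $i$, and *unrelated* in general. Job $j$ has a due date $d_j$. We may treat the due dates as deadlines and minimize a cost of processing $c\cdot T=\sum c_{ij}t_{ij}$. Or we may minimize $L_{\max}$, the least $L$ for which every job $j$ is finished by time $d_j+L$.

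Lawler and Labetoulle [8] solved these problems by linear programming, and Cho and Sahni [3] gave a similar program for open shops. With a common due date, the $mn$ variables $t_{ij}$ suffice. With distinct due dates, a separate copy of $t_{ij}$ is used for each interval between due dates, and the program has order $mn^2$ variables and inequalities. The matrix $T=(t_{ij})$ still has only $mn$ entries, so one may ask whether the copies can be avoided.

For $4\le m\le n$ we establish the following worst-case bounds on the number of inequalities in a formulation whose constraints do not depend on the costs. Precise definitions are given in Section 2.

| Formulation | Lower bound | Upper bound |
|---|---|---|
| exact | $\Omega(m^2n)$ | $O(mn^2)$ [8], and $O(m^3n\log^2n)$ |
| randomized, error $1/3$ | $\Omega(m^2n)$ | $O(m^2n\log^2n)$ |

In particular, when $m$ is proportional to $n$, the cubic size of the formulation in [8] cannot be improved. When $n$ is much larger than $m$ it can be, and the randomized bounds agree up to logarithmic factors throughout. For $m$ above an absolute constant, the lower bound also applies to exact programs for the $L_{\max}$ problem without costs, provided that the processing times enter only through (1.1), as they do in [8]. All of these statements concern the size of formulations, and not the running time of algorithms.

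The general theory of such lower bounds is due to Yannakakis [13]. Tight bounds are known for the assignment polytope [4] and for the permutahedron [6], where the optimal size is within a logarithmic factor of the dimension. Pelleriti and Pokutta [9] have recently obtained a near-cubic bound for the spanning tree polytope. In scheduling, Tiwary, Verdugo and Wiese [12] proved superpolynomial bounds for nonpreemptive makespan problems. For the preemptive problem considered here, we know of no earlier bound exceeding the order $mn$ of the dimension.

Several ideas are borrowed. We use the rectangle covering method [4, 13], applied to the familiar slacks of triangle inequalities on cuts. Random colorings play a similar part in monotone circuit bounds for triangle detection [2], and no novelty is claimed for the elementary count in Lemma 3. Encoding triangles in a sequence of path or matching problems is a device from the study of dynamic algorithms [1, 10]. Our upper bounds use two-level hashing [5], and perfect hashing was applied to the construction of formulations in [7].

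Sections 3 to 5 contain the lower bound. Section 6 treats the $L_{\max}$ problem without costs, and Section 7 gives the upper bounds.

## 2. Linear Programming Formulations of the Deadline Problem

Let $0=d_0\le d_1\le\dots\le d_n$ and $\ell_k=d_k-d_{k-1}$. Let $D$ be the set of nonnegative matrices $T$ for which some schedule gives job $j$ exactly $t_{ij}$ units of time on processor $i$, all by time $d_j$. Thus $D$ is the set of feasible preemptive open shops with these deadlines.

As shown in [8], $T\in D$ if and only if there are numbers $t^{(k)}_{ij}\ge0$, for $k\le j$, such that

$$t_{ij}=\sum_{k\le j}t^{(k)}_{ij},\qquad \sum_i t^{(k)}_{ij}\le \ell_k,\qquad \sum_{j\ge k}t^{(k)}_{ij}\le \ell_k. \tag{2.1}$$

Indeed, by the Birkhoff–von Neumann theorem, the matrix $(t^{(k)}_{ij})$ is $\ell_k$ times a convex combination of matchings, and these can be run one after another in $(d_{k-1},d_k]$. By Carathéodory's theorem, $mn+1$ matchings suffice for each $k$.

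Let $P$ be the polytope of matrices in $D$ that satisfy (1.1). The cheapest way to meet the deadlines is found by minimizing $c\cdot T$ over $P$.

By a *system* we mean a finite set of linear equations and weak linear inequalities in $T$ and any number of auxiliary real variables. Its *size* is the number of inequalities, including sign restrictions. Its *projection* $Q$ is the set of matrices $T$ that extend to a solution. It is an *exact formulation* of $P$ if $Q=P$, and similarly for $D$. The least size of an exact formulation is known as the extension complexity.

We also consider a weaker requirement. Call a system *correct for $c$* if some matrix minimizes $c\cdot T$ both over $Q$ and over $P$. A *formulation of $P$ with error $\varepsilon$* is a probability distribution on finitely many systems such that, for each fixed real matrix $c$, the system drawn is correct for $c$ with probability at least $1-\varepsilon$. The distribution may depend in any way on the processing times and deadlines, but not on $c$. An exact formulation has error zero.

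## 3. Construction of a Family of Schedules

Let $s$ and $q$ be positive integers, and suppose that

$$m\ge 3s+1,\qquad n\ge 3(q+s),\qquad 0<d_1<\dots<d_n. \tag{3.1}$$

We shall describe one nonpreemptive schedule and $qs^2$ small modifications of it.

Name $3s+1$ of the processors
$$O,\quad A_1,\dots,A_s,\quad B_1,\dots,B_s,\quad C_1,\dots,C_s,$$
and read the subscripts of $B$ and $C$ modulo $s$. Give each job a *home* processor, as follows.

- For $k=1,\dots,q$, jobs $3k-2$, $3k-1$, $3k$ have homes $O$, $B_k$, $C_{k+1}$, respectively.
- For $r=1,\dots,s$, jobs $3q+r$, $3q+s+r$, $3q+2s+r$ have homes $A_r$, $B_r$, $C_r$, respectively.
- Any remaining jobs have home $O$.

In the *base schedule*, every job runs at home and ends exactly at its deadline. A job $j$ with home $O$ runs in $(d_{j-1},d_j]$. Each of $A_r,B_r,C_r$ runs its jobs in order of deadline, starting at time zero and without gaps.

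Let $p_j$ be the time that job $j$ receives, and put $p_{ij}=p_j$ for all $i$. This defines an instance with identical processors. Let $T^0\in P$ be the matrix of the base schedule.

Divide time into *stages*. Stage $k$ is $(d_{3k-3},d_{3k}]$ for $1\le k\le q$, and stage $q+1$ is $(d_{3q},d_n]$. The processors $A_r,B_r,C_r$ are busy throughout the first $q$ stages.

For $k\le q$, stage $k$ begins with the interval $E_k=(d_{3k-3},d_{3k-2}]$, of length $\delta_k>0$. No processor changes jobs within $E_k$. For $1\le a,b\le s$, denote the jobs running on $O,A_a,B_b,C_k$ during $E_k$ by
$$u(k)=3k-2,\qquad h(a)=3q+a,\qquad g(b,k),\qquad z(k),$$
respectively. Two facts will be needed.

**(F1)** *Job $z(k)$ starts at the beginning of stage $k$.* This is clear for $k=1$. For $k>1$, job $3k-3$ has home $C_k$ and ends at that time.

**(F2)** *The deadline of $g(b,k)$ lies in a stage numbered at most $k+s-1$.* To see this, let $k'$ be the integer in $[k,k+s-1]$ congruent to $b$ modulo $s$. If $k'\le q$, the job is $3k'-1$, which is due in stage $k'$. Otherwise it is the last job of $B_b$, which is due in stage $q+1\le k'$.

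Now take a *triple* $(a,b,k)$, with $1\le a,b\le s$ and $1\le k\le q$. During $E_k$ only, rotate the four jobs as follows:

$$u(k):O\to A_a,\qquad h(a):A_a\to B_b,\qquad g(b,k):B_b\to C_k,\qquad z(k):C_k\to O. \tag{3.2}$$

Each job runs at the same times as before, so the new schedule meets all deadlines. Call its matrix $T(a,b,k)$.

For example, let $s=q=2$, $n=12$ and $d_j=j$. The base schedule is:

| Processor | Jobs and their intervals |
|---|---|
| $O$ | 1 in $(0,1]$, 4 in $(3,4]$ |
| $A_1$ | 7 in $(0,7]$ |
| $A_2$ | 8 in $(0,8]$ |
| $B_1$ | 2 in $(0,2]$, 9 in $(2,9]$ |
| $B_2$ | 5 in $(0,5]$, 10 in $(5,10]$ |
| $C_1$ | 6 in $(0,6]$, 11 in $(6,11]$ |
| $C_2$ | 3 in $(0,3]$, 12 in $(3,12]$ |

To obtain $T(1,1,2)$, we run jobs $4,7,9,12$ on $A_1,B_1,C_2,O$, respectively, during $(3,4]$.

**Lemma 1.** *Each matrix $T(a,b,k)$ is a vertex of $P$.*

*Proof.* Write $u,h,g,z$ for the four jobs in (3.2). Consider the matrices in $P$ in which $u$ uses only $A_a$, each of $h,g,z$ uses only its two processors in (3.2), and every other job stays at home. These matrices form a face of $P$. Such a matrix is determined by the amounts $x_h,x_g,x_z$ of time that $h,g,z$ spend away from home.

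On each of $A_a,B_b,C_k$, the total length of the home jobs equals the last of their deadlines. The one visiting job is due no later than that deadline. Hence each of these processors must give up at least as much work as it receives, and
$$\delta_k\le x_h\le x_g\le x_z.$$
It follows that $T(a,b,k)$, for which all three amounts equal $\delta_k$, is the unique minimizer of $x_h+x_g+x_z$ on the face. Q.E.D.

## 4. Choosing the Costs

A *coloring* $\chi$ is a choice of $2s+q$ bits
$$\alpha_1,\dots,\alpha_s,\qquad \beta_1,\dots,\beta_s,\qquad \gamma_1,\dots,\gamma_q.$$
The triple $(a,b,k)$ is *monochromatic* if $\alpha_a=\beta_b=\gamma_k$. We write $[\,\cdot\,]$ for the value, 1 or 0, of a statement.

We want costs for which the base schedule is optimal, and for which a rotation destroys optimality exactly when its triple is monochromatic. It is convenient to work with profits $w=-c$.

**Lemma 2.** *For each coloring $\chi$ there is a matrix $w=w^\chi$ such that*
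$$w\cdot T\le w\cdot T^0\qquad\text{for all }T\in P, \tag{4.1}$$
*and, for every triple,*
$$w\cdot T^0-w\cdot T(a,b,k)=2\delta_k\,[\alpha_a=\beta_b=\gamma_k]. \tag{4.2}$$

*Proof.* We first define dual variables, and then fit the profits to them.

*Prices of processors.* Give processor $i$ a price $\pi_i(k)$ in each stage $k$. For $k\le q$, let

$$\begin{aligned}
\pi_{A_a}(k)&=q-k+[\alpha_a\ne\gamma_k],\\
\pi_{B_b}(k)&=q-k+[\beta_b=\gamma_k],\\
\pi_{C_r}(k)&=q\cdot\bigl|\{k' : k<k'\le q,\ k'\equiv r \pmod s\}\bigr|.
\end{aligned}$$

All other prices, including all prices in stage $q+1$, are zero. The prices are nonnegative and nonincreasing in $k$, and those of $A_a$ and $B_b$ are at most $q$.

By considering the cases $\alpha_a=\beta_b$ and $\alpha_a\neq\beta_b$, one finds that for $k\le q$,

$$\pi_{B_b}(k)-\pi_{A_a}(k)+[\alpha_a=\beta_b]=2\,[\alpha_a=\beta_b=\gamma_k]. \tag{4.3}$$

The left side is also nonnegative for $k=q+1$.

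*Prices of jobs.* Suppose that job $j$ has home $i$ and is first processed, in the base schedule, in stage $f$. Put
$$\omega_j=\pi_i(f),\qquad v_j(k)=\max\{0,\ \omega_j-\pi_i(k)\}.$$
Then $v_j$ is nonnegative and nondecreasing, and

$$v_j(k)=0\quad(k\le f),\qquad\qquad \pi_i(k)+v_j(k)=\omega_j\quad(k\ge f). \tag{4.4}$$

*Profits.* Define $w$ by the following rules.

1. If $i$ is the home of $j$, then $w_{ij}=\omega_j$.
2. For $i=A_a$ and $j=u(k)$, let $w_{ij}=\pi_{A_a}(k)$.
3. For $i=B_b$ and $j=h(a)$, let $w_{ij}=\omega_j-[\alpha_a=\beta_b]$.
4. For $i=C_k$ and $j=g(b,k)$, let $w_{ij}=\pi_{C_k}(k)+v_j(k)$.
5. All other entries are zero.

Rule 4 is unambiguous. By (F2), a job cannot equal both $g(b,k)$ and $g(b,k')$ when $k'\ge k+s$.

We claim that

$$w_{ij}\le\pi_i(k')+v_j(k')\qquad\text{whenever stage }k'\text{ begins before }d_j. \tag{4.5}$$

For rules 1 and 5 this is immediate. For rule 2 we have $k'\le k$, and prices of processors are nonincreasing. For rule 3 we have $v_j(k')\ge\omega_j-\pi_{A_a}(k')$, so the claim follows from the nonnegativity of the left side of (4.3).

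For rule 4 there are two cases. If $k'<k$, then
$$\pi_{C_k}(k')\ge\pi_{C_k}(k)+q\ge w_{ij},$$
since $v_j(k)\le\omega_j\le q$. If $k'\ge k$, then $k'\le k+s-1$ by (F2). Hence $\pi_{C_k}(k')=\pi_{C_k}(k)$, while $v_j(k')\ge v_j(k)$. This proves (4.5).

*Optimality of the base schedule.* Consider an instant $t$ in stage $k$. By (4.5), any schedule that meets the deadlines earns profit at time $t$ at a rate of at most
$$\sum_i\pi_i(k)+\sum_{j:\,d_j\ge t}v_j(k).$$
The base schedule attains this rate. Each pair $(i,j)$ that it runs earns $\pi_i(k)+v_j(k)$, by (4.4). Each idle processor has price zero. A job with $d_j\ge t$ that is not running has not yet started, so its price is zero by (4.4). Integrating over $t$ gives (4.1).

*Effect of a rotation.* The four moves in (3.2) change the rate of profit by
$$\pi_{A_a}(k),\qquad -[\alpha_a=\beta_b],\qquad \pi_{C_k}(k)-\pi_{B_b}(k),\qquad -\pi_{C_k}(k),$$
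respectively. The first value uses $\omega_{u(k)}=0$, the third uses (4.4), and the fourth uses (F1). By (4.3), their sum is $-2[\alpha_a=\beta_b=\gamma_k]$. This gives (4.2). Q.E.D.

In the example, take $\alpha_1=\beta_1=\gamma_2=0$ and $\gamma_1=1$, so that $(1,1,2)$ is monochromatic. Over the three stages, the prices of $A_1$, $B_1$, $C_2$ are $(2,0,0)$, $(1,1,0)$, $(2,0,0)$. Jobs $4,7,9,12$ earn $0,2,1,0$ at home and $0,1,0,0$ after the rotation. The loss is 2, in agreement with (4.2).

## 5. Bounding the Number of Inequalities

We now show that one inequality of a formulation can, on the average, account for no more than one triple.

**Lemma 3.** *For any set $R$ of triples and a uniformly random coloring,*
$$|R|\cdot\Pr\{\text{all triples in }R\text{ are monochromatic}\}\le 1/4.$$

*Proof.* Join two triples of $R$ if they agree in some coordinate. Suppose that a connected component uses $x$, $y$ and $z$ different values in the three coordinates. It has at most $xyz$ triples. They are all monochromatic exactly when the $x+y+z$ corresponding bits agree, which has probability $2^{1-x-y-z}\le1/4$. Since $x2^{-x}\le1/2$ for every positive integer $x$, the size of the component times this probability is at most $1/4$.

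Different components involve disjoint sets of bits. If there are $r\ge1$ components, the quantity in the lemma is therefore at most $r\cdot\frac14\cdot(\frac14)^{r-1}\le\frac14$. Q.E.D.

Fix a system with inequalities $\phi_1\ge0,\dots,\phi_N\ge0$ and projection $Q$. Let $V$ be the set of triples $\tau$ with $T(\tau)\in Q$. Let $X$ be the set of colorings $\chi$ for which $w^\chi\cdot T\le w^\chi\cdot T^0$ holds throughout $Q$.

For each $\tau\in V$, choose a solution $y_\tau$ of the system that projects to $T(\tau)$. Put
$$R_0=V,\qquad R_l=\{\tau\in V:\ \phi_l(y_\tau)>0\},\quad l=1,\dots,N.$$

Let $\chi\in X$, and let $F$ be the set of solutions with $w^\chi\cdot T=w^\chi\cdot T^0$. By (4.2), a triple $\tau\in V$ is monochromatic if and only if $y_\tau\notin F$. If $F$ is empty, the set of these triples is $R_0$. Otherwise $F$ is a nonempty face of the solution set, and so it is obtained by imposing $\phi_l=0$ for the indices $l$ in some set $I$ [11, Section 8.3]. The monochromatic triples of $V$ then form the union of the sets $R_l$, $l\in I$.

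In either case, each monochromatic triple of $V$ belongs to some $R_l$ that consists entirely of monochromatic triples. Thus, for every coloring,
$$[\chi\in X]\sum_{\tau\in V}[\tau\text{ is monochromatic}]\ \le\ \sum_{l=0}^N|R_l|\,[\text{all triples in }R_l\text{ are monochromatic}].$$
Averaging over $\chi$ and applying Lemma 3, we obtain

$$\mathrm E_\chi\sum_{\tau}\,[\chi\in X]\,[\tau\in V]\,[\tau\text{ is monochromatic}]\ \le\ \frac{N+1}{4}. \tag{5.1}$$

Now let the system be drawn from a formulation of $P$ with error $\varepsilon$, and fix $\chi$ and $\tau$. If the system is correct for the costs $-w^\chi$, then $\chi\in X$, by (4.1). By Lemma 1, there are costs for which $T(\tau)$ is the unique optimum in $P$. If the system is correct for those costs, then $\tau\in V$. Both events therefore occur together with probability at least $1-2\varepsilon$.

There are $qs^2$ triples, and each is monochromatic under one quarter of the colorings. The expectation of the left side of (5.1) is consequently at least $(1-2\varepsilon)qs^2/4$.

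Finally, an exact formulation of $D$ becomes an exact formulation of $P$, of the same size, when the equations (1.1) are appended. We have proved the following.

**Theorem 4.** *For any deadlines and parameters satisfying (3.1), there are processing times on identical processors such that every formulation of $P$ with error $\varepsilon$ has expected size at least*
$$(1-2\varepsilon)\,qs^2-1.$$
*Every exact formulation of this $P$, and every exact formulation of the open shop polytope $D$, has size at least $qs^2-1$.*

For $4\le m\le n$ and $n\ge6$, we may take
$$s=\lfloor\min\{m-1,\,n/2\}/3\rfloor\ge m/12,\qquad q=\lfloor n/6\rfloor\ge n/12. \tag{5.2}$$
The bound is then $\Omega(m^2n)$ for each fixed $\varepsilon<1/2$. The numbers in the instance need not be large. If $d_j=j$, the processing times are integers no greater than $n$.

The dependence on the number of distinct deadlines is also sharp. If $n=3(q+s)$, the proof is unchanged when the last $3s$ deadlines are made equal to $d_{3q+1}$. Take $m=3s+1$ and any $q\le s$. After the intervals of length zero are deleted, (2.1) has size $O(qs^2)$, which matches the lower bound.

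## 6. The $L_{\max}$ Problem without Costs

One might hope for a smaller program when only $L_{\max}$ is wanted. The program in [8] consists of the equations (1.1), together with a system in $T$, $L$ and auxiliary variables that does not involve the processing times. We consider all programs of this form.

Fix $m$ and the due dates. Let $S$ be a system in $T$, $L$ and auxiliary variables, with $N$ inequalities, which implies $T\ge0$. Suppose that for every positive matrix $(p_{ij})$, the minimum of $L$ subject to $S$ and (1.1) is the optimal value of $L_{\max}$.

Append the inequality $L\le0$ to $S$, and let $Q$ be the projection onto $T$. Then for every positive $(p_{ij})$,

$$Q\text{ contains a solution of (1.1)}\iff D\text{ contains a solution of (1.1)}. \tag{6.1}$$

Let $w$ be a positive matrix, and let $T$ be a nonnegative matrix with no zero column. Set
$$p_{ij}=\Bigl(\sum_{i'}w_{i'j}t_{i'j}\Bigr)\Big/w_{ij}.$$
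Then $T$ satisfies (1.1). Moreover, every solution $T'$ of (1.1) has no zero column and satisfies $w\cdot T'=w\cdot T$. By (6.1), the function $w\cdot T$ thus takes the same values on the matrices without zero columns in $Q$ as on those in $D$.

Such matrices exist in $D$, hence also in $Q$. By convexity and nonnegativity, they are dense in both sets. It follows that
$$\sup_{T\in Q}w\cdot T=\max_{T\in D}w\cdot T \tag{6.2}$$
for every positive $w$. In particular $Q$ is bounded, and (6.2) extends by continuity to all $w\ge0$.

Now put
$$Q'=\{T:\ 0\le T\le T'\text{ for some }T'\in Q\}.$$
Both $Q'$ and $D$ are polytopes that are closed under decreasing entries toward zero. On either one, the maximum of $w\cdot T$ is unchanged if the negative entries of $w$ are replaced by zeros. By (6.2), their maxima agree for every $w$, and so $Q'=D$.

We thus have an exact formulation of $D$ of size $N+1+2mn$. Theorem 4 yields the next result.

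**Theorem 5.** *Assume (3.1). Let $S$ be a system that implies $T\ge0$ and does not depend on the processing times. If minimizing $L$ subject to $S$ and (1.1) gives the optimal $L_{\max}$ for all positive $(p_{ij})$, then $S$ has at least $qs^2-2mn-2$ inequalities.*

With the choice (5.2), this is $\Omega(m^2n)$ whenever $m\le n$ and $m$ exceeds an absolute constant.

## 7. A General Upper Bound on the Number of Inequalities

We now allow arbitrary deadlines and unrelated processors, and assume only that $m\le n$ and $n\ge2$. At most $m$ jobs run at any instant. We shall exploit this by allotting the time in each interval to classes of jobs, rather than to individual jobs.

Put
$$\Lambda=\lceil\log_2n\rceil,\qquad M=\lceil m/\Lambda\rceil,\qquad K=\min\{m,8\Lambda\}.$$
A *scheme* is drawn as follows, all choices being uniform and independent. Assign each job to one of $M$ *groups*. For each group, draw $8\Lambda$ *splittings*. A splitting assigns each job of the group to one of $K^2$ *classes*. Classes of different splittings are regarded as distinct, even if they contain the same jobs.

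Since $MK\le9m$, a scheme has $8\Lambda MK^2=O(m\log^2n)$ classes. It *separates* a set $Y$ of jobs if each group has a splitting in which no class contains two members of $Y$.

**Lemma 6.** *A random scheme fails to separate a given set $Y$ of at most $m$ jobs with probability at most $n^{-6}$.*

*Proof.* A given group can receive more than $K$ members of $Y$ only if $K=8\Lambda$. The probability of this is at most
$$\binom mK M^{-K}\le\Bigl(\frac{em}{KM}\Bigr)^K\le(e/8)^{8\Lambda}\le n^{-8}.$$
If it receives at most $K$ members, a given splitting puts two of them in the same class with probability at most $\binom K2/K^2<1/2$. All its splittings then fail with probability at most $2^{-8\Lambda}\le n^{-8}$. Summing over the groups gives $2Mn^{-8}\le n^{-6}$. Q.E.D.

Take $r$ schemes, indexed by $\rho$. Let $\sigma$ range over all their splittings and $U$ over all their classes. Introduce nonnegative variables
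$$\lambda_{\rho k},\qquad \mu_{\sigma k},\qquad x_{iUk},\qquad y_{iUj}\quad(j\in U).$$
Here $k=1,\dots,n$ again indexes the intervals $(d_{k-1},d_k]$. The variable $x_{iUk}$ is the time that processor $i$ reserves for class $U$ in interval $k$. The variable $y_{iUj}$ is the total amount of these reservations that goes to job $j$. The constraints are

$$\sum_\rho\lambda_{\rho k}\le\ell_k\qquad\text{for all }k, \tag{7.1}$$

$$\sum_{\sigma\text{ of }G}\mu_{\sigma k}\le\lambda_{\rho k}\qquad\text{for all }k\text{ and each group }G\text{ of each }\rho, \tag{7.2}$$

$$\sum_i x_{iUk}\le\mu_{\sigma k}\qquad\text{for all }k\text{ and each class }U\text{ of each }\sigma, \tag{7.3}$$

$$\sum_U x_{iUk}\le\ell_k\qquad\text{for all }i,k, \tag{7.4}$$

$$\sum_{j\in U,\ j\le k}y_{iUj}\le\sum_{k'\le k}x_{iUk'}\qquad\text{for all }i,U,k, \tag{7.5}$$

$$t_{ij}=\sum_{U\ni j}y_{iUj}\qquad\text{for all }i,j. \tag{7.6}$$

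There are $O(mn)$ variables and constraints per class, and hence $O(rm^2n\log^2n)$ in all. Let $Q$ be the projection of this system.

**Lemma 7.** *For every choice of schemes, $Q\subseteq D$. For each $T\in D$ there is a family of at most $2n^3$ sets of at most $m$ jobs, not depending on the schemes, such that $T\in Q$ whenever each set in the family is separated by some scheme.*

*Proof.* Take a solution of the system, and fix $i$ and $U$. Serve the demands $y_{iUj}$ in increasing order of $j$, always drawing on the earliest unused part of the reservations $x_{iUk}$. By (7.5), job $j$ is served entirely from intervals $k\le j$. Let $t^{(k)}_{ij}$ be the amount it receives from processor $i$ in interval $k$, summed over all classes.

The equations in (2.1) follow from (7.6), and the processor constraints follow from (7.4). For the job constraints, note that $j$ belongs to one group of each scheme, and to one class of each splitting of that group. Using (7.3), (7.2) and (7.1) in turn, we get
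$$\sum_i t^{(k)}_{ij}\le\sum_{U\ni j}\sum_i x_{iUk}\le\sum_\rho\lambda_{\rho k}\le\ell_k.$$
Hence $T\in D$.

Conversely, let $T\in D$. By Section 2, it has a schedule made up of at most $n(mn+1)\le2n^3$ matchings, each run within a single interval. Take the job sets of these matchings as the family, and suppose that each is separated.

Start with all auxiliary variables equal to zero. For a matching that is run for time $\theta$ in interval $k$, choose a scheme $\rho$ that separates its job set, and choose a suitable splitting in each group of $\rho$. Add $\theta$ to $\lambda_{\rho k}$, and to $\mu_{\sigma k}$ for each chosen splitting $\sigma$. For each pair $(i,j)$ of the matching, add $\theta$ to $x_{iUk}$ and to $y_{iUj}$, where $U$ is the class of $j$ in the chosen splitting of its group.

When all matchings have been treated, (7.1), (7.2), (7.4) and (7.6) hold by construction. Constraint (7.3) holds because a class of a chosen splitting contains at most one job of the matching. Constraint (7.5) holds because interval $k$ is used only by jobs $j\ge k$. Hence $T\in Q$. Q.E.D.

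First take $r=1$. By Lemmas 6 and 7, any given $T\in D$ lies outside $Q$ with probability at most $2n^{-3}\le1/n$. After (1.1) is appended, we may apply this to an optimal matrix for any given costs.

Next take $r=m$ independent schemes. The probability that some set of $m$ jobs is separated by none of them is at most $n^m\cdot n^{-6m}<1$. A scheme that separates a set also separates its subsets. Except with this probability, therefore, $Q=D$. This gives our final theorem.

**Theorem 8.** *Let $m\le n$ and $n\ge2$. For all deadlines and all processing times on unrelated processors, $P$ has a formulation with error $1/n$ and size $O(m^2n\log^2n)$, whose projection is always contained in $P$. Both $P$ and $D$ have exact formulations of size $O(m^3n\log^2n)$.*

The schemes depend only on $m$ and $n$, and the constraints are linear in the lengths $\ell_k$. We may therefore replace $\ell_1$ by $d_1+L$ and minimize $L$. The resulting programs solve the $L_{\max}$ problem within the same size bounds, the first with probability at least $1-1/n$ and the second always.

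For $4\le m\le n$, Theorems 4 and 8 determine the worst-case size of randomized formulations to within a factor $O(\log^2n)$. For exact formulations, the order of growth is determined when $n=O(m)$. When $n$ is much larger than $m$, we have not closed the gap between $m^2n$ and $\min\{mn^2,\ m^3n\log^2n\}$. Theorem 8 shows that a lower bound of higher order than $m^2n\log^2n$ would need an argument that fails for randomized formulations.
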